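# A Sparse Vector Technique for the Local Model: Optimal Longitudinal Monitoring via Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server wants to know, at each of $d$ time steps, what fraction of its users hold each of $m$ values. Each user's value changes at most $k$ times, and the user's whole history must be protected by $\varepsilon$-local differential privacy. We show that the number of users necessary and sufficient for error $\alpha$ is
$$\Theta\left(\frac{k}{\alpha^2\varepsilon^2}\left[\log^2\frac{2d}{k}\cdot\log\Big(2\min\Big\{dm,\frac k\alpha\Big\}\Big)+\log m\right]\right).$$
If the server sends no feedback to the users, the bracket becomes $\log^2(2d/k)\log(2dm)$. For constant $k,\alpha,\varepsilon$, feedback therefore replaces the product $\log^2 d\cdot\log(dm)$ by the sum $\log^2d+\log m$.

The main tool is a sparse vector technique for running counts that needs no trusted party. It watches a few random time scales and re-examines suspicious moments over longer and longer intervals. The matching lower bound holds for fully interactive protocols. In some regimes it exceeds every bound obtainable from the central model through amplification by shuffling.

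## 1 Introduction

Telemetry systems question the same population again and again. Under local differential privacy (LDP), all of a user's answers must fit within one privacy budget, however long the collection lasts. Erlingsson, Feldman, Mironov, Raghunathan, Talwar and Thakurta [EFM+19] showed that this is possible when each user's value changes only a few times. Their clients report on a binary tree of time intervals, and the error is polylogarithmic in the horizon.

They also asked whether this approach is optimal, and proposed a way to find out. Shuffling turns a local protocol into a central algorithm whose privacy parameter is about $\sqrt n$ times smaller, so central lower bounds yield local ones.

A trusted curator, however, has a second tool besides the tree. It can keep a count secret until the count has grown noticeably, and spend accuracy only at those moments. In the local model nobody holds the exact count, and every intermediate measurement is public.

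We show that a local server can still find those moments, provided it may steer the users' reports. We determine the optimal cost of doing so, and with it the optimal cost of longitudinal frequency estimation.

### 1.1 Background and related work

**Longitudinal privacy in the local model.** For Boolean values, [EFM+19] obtain additive error $O(k\sqrt n\log^2d/\varepsilon)$. Ohrimenko, Wirth and Wu [OWW22] draw correlated noise for a user's future changes in advance. They need $O(k\log^3 d/(\alpha^2\varepsilon^2))$ users for error $\alpha n$, which is the best published bound we know. Both protocols are non-interactive. The sparse-vector aggregation bound of Zhou et al. [ZWC+22] gives a lower bound of order $k\log(d/k)/(\alpha^2\varepsilon^2)$ for such protocols. For a single time step, the non-interactive cost is $\Theta(\log m/(\alpha^2\varepsilon^2))$ [BS15].

**Continual observation in the central model.** The tree mechanism is due to [DNPR10, CSS11], and it was recently proved optimal for general streams [BDL26, HL26]. Streams with few items are easier. Dwork, Naor, Reingold and Rothblum [DNRR15] use the sparse vector technique to choose checkpoints and then run a tree over the checkpoints, for error $O((\log d+\log^2n)/\varepsilon)$. We borrow this two-layer design. Cohen et al. [CLN+24] prove an $\Omega(\min\{n,\log d\})$ lower bound for online counters by placing items at geometrically shrinking distances from a deadline. Our hard distributions use the same idea.

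**Sparse vector without a curator.** Lower bounds for local selection [Ull18] rule out a sparse vector technique of logarithmic cost for arbitrary queries. Joseph et al. [JRUW18] let users vote on when an estimate should be refreshed. There, each user samples from a shared distribution and can see for herself that it has moved. Our users have arbitrary sequences and no such knowledge.

### 1.2 Our contributions

**The optimal number of users.** Define
$$N_{\rm int}=\frac{k}{\alpha^2\varepsilon^2}\left[\log^2\frac{2d}{k}\cdot\log\Big(2\min\Big\{dm,\frac k\alpha\Big\}\Big)+\log m\right],\qquad N_{\rm non}=\frac{k}{\alpha^2\varepsilon^2}\log^2\frac{2d}{k}\cdot\log(2dm).$$

**Theorem 1.** *There are absolute constants $c,C,\alpha_0>0$ such that the following holds for all $1\le k\le d$, $m\ge1$, $0<\varepsilon\le1$ and $0<\alpha\le\alpha_0$. An $\alpha$-accurate $\varepsilon$-LDP protocol for $n$ users exists if $n\ge CN_{\rm int}$, and does not exist if $n\le cN_{\rm int}$. For non-interactive protocols, the same holds with $N_{\rm non}$.*

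Take $k,\alpha,\varepsilon$ constant. The Boolean problem of [EFM+19] then needs $\Theta(\log^2d)$ users with feedback and $\Theta(\log^3d)$ without. For strings of length $\log m=\log^2d$, the gap is quadratic. Feedback gives no asymptotic gain when $d=1$.

**Threshold monitoring from noisy sums.** The upper bound rests on a monitor (Theorem 2) that detects when a running count reaches order $\log d$. It reads only noisy interval sums of constant total precision. At the same precision, a binary tree needs a threshold of order $\log^{3/2}d$.

**The limits of lower bounds via shuffling.** Take $k=m=\varepsilon=1$ and $n=2^{\sqrt{\log d}}$. At central privacy $1/\sqrt n$, the counter of [DNRR15] has error $O(\sqrt n\log d)$, so no transferred lower bound can exceed this. By Theorem 1, the optimal local error is $\Theta(\sqrt n\log^{5/4}d)$. The route proposed in [EFM+19] therefore cannot give the full answer, and we argue directly in the local model.

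### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 builds the threshold monitor, and Section 4 turns it into a local protocol. Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2 Technical Preliminaries and Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(s,t]=\{s+1,\dots,t\}$. Logarithms are natural unless marked otherwise.

**The task.** User $i$ has a sequence $x_i[0]=0,x_i[1],\dots,x_i[d]$ over $\{0,\dots,m\}$ with at most $k$ changes. The sequences are fixed before the execution. At step $t$, each user learns $x_i[t]$, the server and the users exchange finitely many messages, and the server outputs estimates of
$$f_t(v)=|\{i:x_i[t]=v\}|,\qquad v\in[m].$$
The Boolean problem is the case $m=1$. A protocol is *$\alpha$-accurate* if, on every input, all its estimates are within $\alpha n$ with probability at least $9/10$.

**Local differential privacy.** The transcript $\omega$ contains the public coins, the messages and the outputs, and takes countably many values. A protocol is *$\varepsilon$-LDP* if replacing one user's entire sequence changes the probability of each transcript by a factor of at most $e^\varepsilon$. This allows full interaction in the sense of [JMNR19], and users may keep private state. A protocol is *non-interactive* if each user's messages depend only on her data, her coins, and public coins drawn at the start.

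Consistency with a transcript is a separate condition on each party's coins. Hence
$$\Pr[\omega_{\le t}\mid x]=p_0(\omega_{\le t})\prod_{i=1}^n p_i\big(\omega_{\le t};\,x_i[1..t]\big).\tag{1}$$
For every reachable prefix, LDP says that $p_i$ varies by a factor of at most $e^\varepsilon$ as $x_i$ varies.

**Inequalities.** Besides the usual tail bounds, we use three standard facts.

- For distributions $Q,Q'$ and any event $E$,
$$\mathrm{KL}(Q\|Q')\ge Q(E)\log(1/Q'(E))-\log2.\tag{2}$$
- *Hilbert's inequality.* The matrix $\big(1/(p+q+1)\big)_{p,q\ge0}$ has norm $\pi$ on $\ell_2$.
- *The DKW inequality* [Mas90]. The empirical distribution function of $n$ independent samples is uniformly within $y$ of the true one, except with probability at most $2e^{-2ny^2}$.

## 3 Threshold Monitoring via Noisy Sums

**Setup.** Let $L$ be a power of $16$, let $D<2^L$, and let $\mu$ be an unknown nonnegative measure on $[D]$. Before time $1$, an algorithm opens some *channels*. A channel has an accuracy $\eta$, a confidence $\lambda$, and *weight* $\lambda/\eta^2$. For every interval $A$, it holds a random value $\hat\mu(A)$ satisfying
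$$\Pr\big[|\hat\mu(A)-\mu(A)|>\eta\big]\le2e^{-10\lambda},\tag{3}$$
conditionally on the algorithm's initial choices. The values may be arbitrarily dependent.

At time $t$, the algorithm may read values of intervals ending at $t$. The intervals read from any one channel must be pairwise disjoint. In Section 4, a channel's weight will determine the share of users who serve it.

**Theorem 2 (Threshold monitoring).** *Algorithm 2 opens channels of total weight at most $W=22000$, each with $\eta\le L$. With probability at least $3/4$, both of the following hold:*

1. *If it stops at time $t$, then $\mu(0,t]\ge L/4$.*
2. *It has stopped by every time $t$ with $\mu(0,t]\ge110L$.*

**Outline.** The mass before a crossing time splits over $L$ dyadic scales. Suppose it is spread evenly. Then one random scale carries constant mass, and that scale can be watched at constant accuracy with constant weight. This produces many false flags, so we re-examine each flag over longer and longer intervals. A true flag gains mass as its interval grows, and the weights of the later examinations decrease geometrically.

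If the mass is concentrated on few scales, more scales must be watched, but at lower accuracy. A random family of windows of scales handles both extremes and everything between them.

**Notation.** A *window* is a set $I=\{j,\dots,j+\Delta-1\}\subseteq\{0,\dots,L-1\}$, where $\Delta$ is a power of $2$, $\Delta$ divides $j$, and $\Theta:=\Delta^4\le L$. Windows are nested or disjoint, and there are at most $2L$ of them. For a given window, put
$$\tau_r=2^r\Theta,\qquad w_0=w_1=\Delta,\qquad w_r=\tau_r\quad(r\ge2).$$
Let $R$ be the least $r\ge2$ with $\tau_r\ge L$. Then $L\le w_R\le4L$.

The *grid* consists of the multiples of $2^j$. A *stage-$r$ block* is a set $\{o,\dots,o+2^{j+w_r}-1\}$ whose *origin* $o$ is a multiple of $2^{j+w_r}$. One stage-$R$ block covers the whole horizon. Each stage flags some times. Its *anchor* $z$ is its latest flag in its current block, or the origin if there is none.

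> **Algorithm 1: The scout for a window $I$.**
>
> *Stage 0.* For each $l\in I$, open a channel with $\eta=\Theta/(8\Delta)$ and $\lambda=\Delta$. Read $(t-2^l,t]$ from it at every multiple $t$ of $2^l$. For a grid time $t$ in a block with origin $o$, let $\hat F(t)$ be the sum of the at most $\Delta$ values in the dyadic partition of $(o,t]$. Flag $t$ if $\hat F(t)-\hat F(z)\ge\tau_0/2$.
>
> *Stage $r$, for $1\le r\le R$.* Open one channel with $\eta=\tau_r/32$ and $\lambda=\tau_r$. When stage $r-1$ flags $t$, read $(t',t]$. Here $t'$ is the previous flag of stage $r-1$ in the current stage-$r$ block, or that block's origin. The intervals read since the anchor partition $(z,t]$. Flag $t$ if there are at most $8$ of them and their values sum to at least $\tau_r/2$.
>
> Raise an *alarm* when stage $R$ flags a time.

> **Algorithm 2: The monitor.**
>
> Select each window independently with probability $\Theta/L$. If the selected scouts have total weight above $W$, open no channels and never stop. Otherwise run them, and stop at the first alarm.

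Each channel is read on disjoint intervals, whatever values it returns. The weight of one scout is at most
$$\frac{64\Delta^4}{\Theta^2}+\sum_{r\ge1}\frac{1024}{\tau_r}=\frac{1088}{\Theta}.\tag{4}$$

Fix a time $t^*$ and write $t_l=2^l\lfloor t^*/2^l\rfloor$, so that $t_l=0$ for $l\ge L$. Call a window *good* if
$$\mu(t_{j+\Delta},t_j]\ge3\Theta\qquad\text{and}\qquad\mu(t_{j+w},t_j]\ge2w\ \text{ for all }\Delta\le w\le4L.$$

**Lemma 3.** *A scout raises an alarm at a time $t$ with $\mu(0,t]<L/4$ with probability at most $2e^{-8L}$. The scout of a good window raises an alarm by time $t^*$ with probability at least $0.999$.*

*Proof.* There are at most $4^L$ intervals. So all values of the stage-$R$ channel are accurate except with probability $2\cdot4^Le^{-10\tau_R}\le2e^{-8L}$. In that case, a flag certifies mass at least $\tau_R/2-8\tau_R/32\ge L/4$. This proves the first claim.

For the second, let $B_r$ be the stage-$r$ block containing $t^*$, for $0\le r\le R+1$. Call the run *clean* if, for every $r\le R$, all values that stage $r$ could use inside $B_{r+1}$ are accurate. For $r=0$, there are fewer than $2^{\Delta+1}$ such values. For $r\ge1$, their endpoints lie on the grid, so there are at most $4^{w_{r+1}}=16^{\tau_r}$. The run is therefore clean except with probability
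$$2^{\Delta+2}e^{-10\Delta}+\sum_{r\ge1}2\cdot16^{\tau_r}e^{-10\tau_r}<0.001.$$

In a clean run, every quantity that stage $r$ compares with $\tau_r/2$ inside $B_{r+1}$ is within $\tau_r/4$ of $\mu(z,t]$. Call the grid times the *inputs* of stage $0$, and the flags of stage $r-1$ the inputs of stage $r$. Two properties follow.

(A) Whenever stage $r$ flags $t\in B_{r+1}$, its previous anchor $z$ satisfies $\mu(z,t]\ge\tau_r/4$.

(B) After stage $r$ processes an input $t\in B_r$, its anchor $z$ satisfies $\mu(z,t]<\tau_r$.

Property (A) is immediate, and so is (B) for $r=0$. For $r\ge1$, property (A) for stage $r-1$ shows that each interval read in $B_r$ has mass at least $\tau_r/8$. An eighth interval after the anchor would thus cause a flag, so the limit of $8$ is never exceeded. An unflagged input then has $\mu(z,t]<3\tau_r/4$, and a flagged input becomes the anchor. This proves (B).

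Put $z_{-1}=t_j$, and let $z_r$ be the anchor of stage $r$ just after it processes $z_{r-1}$. We show inductively that $z_r$ is a flag in $B_r$, and hence an input of the next stage. By (B),
$$\mu(z_r,t_j]<\tau_0+\dots+\tau_r.$$
The right side is at most $3\Theta$ for $r\le1$, and at most $2w_r$ for $r\ge2$. The origin of $B_r$ is $t_{j+w_r}$, so goodness shows that $z_r$ is not the origin. It is therefore a flag. In particular, stage $R$ flags $z_R\le t^*$. ∎

**Lemma 4.** *If $\mu(0,t^*]\ge110L$, then Algorithm 2 selects a good window with probability at least $1-e^{-2}$.*

*Proof.* We use the construction behind Riesz's rising sun lemma. For $0\le l\le5L$, let
$$\Phi(l)=\mu(t_l,t^*]-2l,\qquad\phi(l)=\min_{l\le l'\le5L}\Phi(l').$$
The function $\phi$ is nondecreasing, with $\phi(0)\le0$ and $\phi(L)\ge100L$. Define the *excess* of a window by $e(I)=\phi(j+\Delta)-\phi(j)$. Excess is nonnegative and additive, and its total over all $L$ scales is at least $100L$.

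Call $I$ *rich* if $e(I)\ge3\Theta$. We claim that rich windows are good. Since $e(I)>0$, the minimum defining $\phi(j)$ is attained at some $j'\in I$. For $\Delta\le w\le4L$,
$$\mu(t_{j+w},t_j]\ge\mu(t_{j+w},t_{j'}]=\Phi(j+w)-\Phi(j')+2(j+w-j')\ge e(I)+2(w-\Delta).$$
As $\Theta\ge\Delta$, this gives both conditions.

A rich window with $\Theta=L$ is selected with probability one. Suppose there is none. Then every maximal rich window lies in a window of twice its length that is not rich, so its excess is below $48\Theta$. Every scale outside the rich windows has excess below $3$. Summing over the maximal rich windows gives $\sum48\Theta\ge97L$. Their selection probabilities therefore sum to more than $2$, and the claim follows by independence. ∎

*Proof of Theorem 2.* By (4), the expected total weight is at most
$$\sum_{\Delta}\frac L\Delta\cdot\frac\Theta L\cdot\frac{1088}\Theta\le2176.$$
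So it exceeds $W$ with probability less than $0.1$. Apply Lemmas 3 and 4 to the first $t^*$ with $\mu(0,t^*]\ge110L$, if there is one. The total failure probability is at most $0.1+e^{-2}+0.001+4Le^{-8L}<1/4$. ∎

## 4 Locally Private Protocol with Feedback

**Setup.** Cut time into at most $k$ periods of length at most $D=\lceil d/k\rceil$. A *stream* is a pair consisting of a period and a value $v\in[m]$. A user's bit in this stream starts at $0$, and during the period it indicates whether she holds $v$. There are $M\le km$ streams. Each user has at most $K=3k$ bit changes over all streams together, and she numbers them in time order, breaking ties by a fixed rule.

It suffices to track the sum of the bits in every stream. Let $L$ be the least power of $16$ with $D<2^L$. Then $L=O(\log(2d/k))$.

**Outline.** The server announces *checkpoints* for each stream and refreshes that stream's estimate only at those times. The protocol has three parts. *Detection* uses Theorem 2 to propose checkpoints, *confirmation* checks each proposal, and *counting* runs a tree over the confirmed checkpoints. Only confirmation needs a union bound over all streams, which is why $\log m$ appears additively.

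**Sign vectors.** As in [OWW22], each user draws the noise for her future changes in advance. We use two distributions of $b\in\{\pm1\}^K$. Both have density in $[e^{-\varepsilon/6},e^{\varepsilon/6}]$ relative to the uniform distribution.

A *majority vector* uses the hypercube randomizer of [DJW18]. Let $K'\in\{K,K+1\}$ be odd. Draw $K'$ signs with density $1+\frac\varepsilon7\operatorname{sgn}(\sum_j b_j)$, and keep the first $K$. All coordinates have the same mean $\gamma_0$, and $\gamma_0=\Omega(\varepsilon/\sqrt K)$ by Khintchine's inequality.

A *stopped vector* is drawn one coordinate at a time, in the spirit of individual privacy filters [FZ21]. Put $\gamma=\varepsilon/(42\sqrt K)$. Index $j$ is *live* if $|b_1+\dots+b_{j'}|<5\sqrt K$ for all $j'<j$. Given the earlier signs, $b_j$ has mean $\gamma$ if $j$ is live and mean $0$ otherwise.

The density of a stopped vector is $\prod_{j\text{ live}}(1+\gamma b_j)$. Its logarithm has absolute value at most $6\gamma\sqrt K+K\gamma^2\le\varepsilon/6$. The total drift is at most $\sqrt K$, so by Kolmogorov's inequality all indices are live with probability at least $15/16$.

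> **Algorithm 3: Counting at checkpoints.**
>
> Let $h=\lfloor\log_2D\rfloor+1$. Each user draws a majority vector $b$ and a public uniform level $l\in\{0,\dots,h-1\}$.
>
> Let $s_q$ be the $q$-th checkpoint of a stream, with $s_0=0$. At time $s_q$, users with $2^l\mid q$ are asked about $(s_{q-2^l},s_q]$. If a user's bit has net change $y\ne0$ there, she sends $yb_j$, where $j$ is her first change of this stream in the interval. Otherwise she sends a fresh uniform sign.
>
> The server partitions $(0,s_q]$ according to the binary expansion of $q$. It sums the replies for those intervals and multiplies by $h/\gamma_0$.

For fixed checkpoints, each user contributes an independent term of magnitude at most $h/\gamma_0$, whose mean is her bit. By Hoeffding's inequality, a given estimate errs by more than $\alpha n$ with probability at most
$$2\exp\big(-\alpha^2\gamma_0^2n/(2h^2)\big).\tag{5}$$

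For a large constant $C'$, set
$$g=\lceil C'\log(2K/\alpha)\rceil,\qquad u=\frac{\alpha n}{220Lg},\qquad\sigma=\frac{\alpha}{6000}.$$

> **Algorithm 4: The full protocol.**
>
> Assign each user, publicly and independently, to one of $g$ groups uniformly at random. Each user draws a stopped vector $b'$ and a majority vector $b''$.
>
> For each stream, an *epoch* starts at time $0$ and at each checkpoint. An epoch starting at $s$ runs as follows.
>
> *Detection.* Each group runs a fresh copy of Algorithm 2, with time measured from $s$. Each member is publicly assigned to at most one channel, joining a channel with probability $p=\lambda/(\eta^2W)$. Suppose her channel is read on $A$. She sends $b'_j$ if her first change of this stream after $s$ has index $j$ and lies in $A$. Otherwise she sends a fresh uniform sign. The channel's value is the sum of the replies divided by $p\gamma u$.
>
> *Confirmation.* At the first time $t$ when more than half of the monitors have stopped, ask all users about $(s,t]$. A user sends $b''_j$ if $j$ is her first change of this stream in that interval, and a fresh uniform sign if she has none. If the sum divided by $\gamma_0$ is at least $3\sigma n/4$, declare $t$ a checkpoint. Otherwise make no further queries about this stream.
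>
> *Output.* Run Algorithm 3 on the checkpoints. For each stream, report the estimate from its latest checkpoint, or $0$ if it has none.

**Theorem 5 (Privacy).** *Algorithm 3 is $\varepsilon/3$-LDP, and Algorithm 4 is $\varepsilon$-LDP.*

*Proof.* Fix a transcript, a user, her input, and one of the three parts. Within each stream, the intervals that this part asks her about are disjoint. Hence each coordinate of her sign vector is used at most once. The input and the transcript determine which coordinates are used, and with which signs.

The probability of her $N$ replies is therefore $2^{-N}$ times a marginal density of the sign vector. That density lies in $[e^{-\varepsilon/6},e^{\varepsilon/6}]$ for every input. So each part changes her factor in (1) by at most $e^{\varepsilon/3}$, and the three parts use independent coins. ∎

**Theorem 6 (Utility).** *For a sufficiently large constant $C$, Algorithm 4 is $2\alpha$-accurate whenever*
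$$n\ge\frac{CK}{\alpha^2\varepsilon^2}\Big(L^2\log\frac{2K}\alpha+\log M\Big).$$

*Proof.* Call a stream *busy* if it has more than $\alpha n$ changes in total. There are at most $K/\alpha$ busy streams. We establish four events, each at a cost of at most $0.01$ in probability.

*Confirmation is accurate.* For every stream and interval, define the estimate that confirmation would return. It is unbiased for the number of users who change there. All these estimates are within $\sigma n/4$, except with probability $2MD^2e^{-\sigma^2\gamma_0^2n/32}\le0.01$. Every checkpoint then closes an epoch containing at least $\sigma n/2$ changes. So there are at most $S=\lceil2K/\sigma\rceil$ checkpoints over all streams.

*Groups are representative.* For a busy stream and a time $s$, let $t^*(s)$ be the first $t$ at which more than $\alpha n$ users have changed in $(s,t]$, if it exists. This set of users depends only on the data. Each of them independently joins a given group and has only live indices with probability at least $15/(16g)$.

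By the Chernoff bound, a group contains fewer than $\alpha n/(2g)=110Lu$ such users with probability at most $e^{-\alpha n/(10g)}$. Since $\alpha n/g$ is at least a large multiple of $KL^2/\alpha$, we can take a union bound over all busy streams, times and groups. We may also require every group to have size at most $\bar n=2n/g$.

*Most monitors succeed.* Fix a busy stream and a time $s$. Let $j_i$ index user $i$'s first change of this stream after $s$, with $j_i=K+1$ if there is none. Condition on:

- a group assignment with all sizes at most $\bar n$;
- each user's signs $b'_1,\dots,b'_{j_i-1}$;
- all other coins that affect this stream through time $s$.

This determines whether the stream's $q$-th epoch starts at $s$, and which indices $j_i$ are live. The signs $b'_{j_i}$ remain independent across users, with mean $\gamma$ or $0$.

For one group, let $u\,\mu(A)$ be the number of members whose change $j_i$ is live and lies in $A$. The measure $\mu$ is fixed under our conditioning. Drawing a uniform sign for every user and interval in advance defines the channel values for all intervals. Each value is unbiased for $\mu(A)$.

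Before division by $u$, a value is a sum of at most $\bar n$ independent terms of magnitude at most $1/(p\gamma)$ and variance at most $1/(p\gamma^2)$. As $\eta u\le\bar n$, Bernstein's inequality bounds its failure probability by
$$2\exp\Big(-\frac{\eta^2u^2p\gamma^2}{4\bar n}\Big)=2\exp\Big(-\lambda\,\frac{\alpha^2\gamma^2n}{8\cdot220^2\,WL^2g}\Big)\le2e^{-10\lambda}.$$
So (3) holds, and Theorem 2 applies. The groups are conditionally independent, so at least $2g/3$ monitors succeed except with probability $e^{-g/72}$.

Summing over the possible start times gives the same bound for the $q$-th epoch. Now take a union bound over the first $S+1$ epochs of every busy stream. These number $O(K^2/\alpha^2)$, regardless of $d$ and $m$.

*Counting is accurate.* The checkpoints are independent of the coins of Algorithm 3. By (5), all of the at most $S$ estimates are within $\alpha n$, except with probability $0.01$.

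Assume all four events, and consider an epoch of a busy stream starting at $s$. Every successful monitor stops by $t^*(s)$, so confirmation is called by then. Whenever it is called, at least $g/6$ of the stopped monitors are successful. At least $(g/6)(Lu/4)\ge\sigma n$ users have therefore changed, and the checkpoint is confirmed.

Thus, at the end of every step, at most $\alpha n$ users have changed since the latest checkpoint. For streams that are not busy, this holds by definition. Adding the counting error gives $2\alpha n$. ∎

*Proof of the upper bounds in Theorem 1.* Making every time a checkpoint in Algorithm 3 gives a non-interactive protocol. By (5) and a union bound over $dm$ estimates, it needs $O(N_{\rm non})$ users. This is also $O(N_{\rm int})$ if $dm\le k/\alpha$. Otherwise, apply Theorems 5 and 6 with $\alpha/2$. ∎

## 5 Lower Bounds for Local DP Protocols

Fix an $\alpha$-accurate $\varepsilon$-LDP protocol. We plant mass just before a deadline, spread evenly over time scales, and show that the transcript up to the deadline reveals little about it.

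**A preliminary bound.** We first check that $\alpha^2n=\Omega(1)$. Give each user an independent uniform bit from time $1$ onward. By (1), given the transcript, the bits are independent with means in $[1/4,3/4]$. Each value of their sum thus has conditional probability at most $\min\{3/4,O(n^{-1/2})\}$. Accuracy forces both $\alpha n\ge1/2$ and $2\alpha n+1=\Omega(\sqrt n)$, which gives the claim.

We can therefore set $a=C_1\alpha$, for an absolute constant $C_1\ge12$, so that $a^2n\ge300$. Choose $\alpha_0$ so that $a\le1/100$.

**Setup.** Use $J=\lceil k/2\rceil$ periods of length $\Lambda=\lfloor d/J\rfloor$, and freeze all values afterward. In period $j$, each user independently draws $X_j\sim P_j$. The draw is either $\infty$, meaning that she holds $0$ throughout, or a *pulse* $(v,s)$. A pulse means that she holds $0$ before step $s$, and $v$ from then to the end of the period. This makes at most $2J-1\le k$ changes. We will always have $P_j(\infty)\ge1/2$.

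Let $Q_P$ be the law of the transcript. For $x$ in the support of $P_j$, define
$$Z^j_{i,t}(x)=\frac{\Pr[X_{i,j}=x\mid\omega_{\le t}]}{P_j(x)},\qquad Y^j_{i,t}(x)=Z^j_{i,t}(x)-Z^j_{i,t}(\infty).$$

**Lemma 7.**

*(a) Under $Q_P$, the process $Y^j_{i,t}(x)$ is a martingale in $t$. It is zero before the pulse $x$ begins.*

*(b) For every user and transcript, $\sum_j\sum_xP_j(x)\,Y^j_{i,d}(x)^2\le9\varepsilon^2$.*

*(c) Let $\xi$ be a signed measure on the pulses in the support of $P_j$, with $\|\xi\|_1\le1/5$. Let $P'$ be a distribution obtained by adding $\xi$ to $P_j$ and compensating at $\infty$. For transcripts through time $t$,*
$$\mathrm{KL}(Q_P\|Q_{P'})\le\sum_i\mathbb E_{Q_P}\langle\xi,Y^j_{i,t}\rangle^2.$$
*If the protocol is non-interactive, the same bound holds for $\mathrm{KL}(Q_{P'}\|Q_P)$.*

*Proof.* Posterior probabilities are martingales. Before $x$ begins, it gives the same data as $\infty$, and hence the same factor in (1). This proves (a).

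By (1), the posterior density $Z$ of a user's whole tuple $(X_1,\dots,X_J)$ relative to $P$ lies in $[e^{-\varepsilon},e^\varepsilon]$. The functions $Z^j-1$ are projections of $Z-1$ onto mutually orthogonal subspaces of $L^2(P)$. Hence $\sum_j\operatorname{Var}(Z^j)\le(e^\varepsilon-1)^2\le3\varepsilon^2$. Also, since $P_j(\infty)\ge1/2$,
$$\sum_xP_j(x)Y^j(x)^2=\operatorname{Var}(Z^j)+(Z^j(\infty)-1)^2\le3\operatorname{Var}(Z^j).$$
This proves (b).

For (c), put $U_i=\langle\xi,Y^j_{i,t}\rangle$. Then $\mathbb EU_i=0$ and $|U_i|\le1/2$. By (1), the likelihood ratio of $Q_{P'}$ to $Q_P$ is $\prod_i(1+U_i)$. The first claim follows from $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$.

In a non-interactive protocol, the $U_i$ are independent and centered given the public coins. The reverse divergence is then $\sum_i\mathbb E[(1+U_i)\log(1+U_i)]\le\sum_i\mathbb EU_i^2$. ∎

### 5.1 The cost of the horizon

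**Theorem 8.** *Every $\alpha$-accurate $\varepsilon$-LDP protocol has*
$$n=\Omega\Big(\frac{k}{\alpha^2\varepsilon^2}\log^2\frac{2d}k\cdot\log\Big(2\min\Big\{dm,\frac k\alpha\Big\}\Big)\Big).$$
*If it is non-interactive, then $n=\Omega(N_{\rm non})$.*

*Proof.* **The distributions.** Let $\Lambda'=\lfloor\sqrt\Lambda\rfloor$ and $\ell=\lceil\Lambda'/2\rceil$. Each period contains $\Lambda'$ disjoint segments of length $2\ell-1$. Put $H=\sum_{q=1}^\ell1/q=\Omega(\log(2d/k))$.

A *cell* is a segment together with a value in $[m]$. We identify it with its $2\ell-1$ pulses. Fix $r$ cells in each period, where
$$r=\min\{m\Lambda',\lfloor1/(4a)\rfloor\}\ \text{ in general},\qquad r=m\Lambda'\ \text{ in the non-interactive case}.$$

Each cell $c$ has a bit $\theta_c$ and a *deadline* $T_c\in\{\ell,\dots,2\ell-1\}$, measured within its segment. Define a probability measure by
$$\nu_T(s)=\frac1{H(T-s+1)},\qquad T-\ell<s\le T.$$
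The pulse at position $s$ of cell $c$ gets probability
$$\frac1{4r(2\ell-1)}+a\,\theta_c\,\nu_{T_c}(s),$$
and the remaining probability goes to $\infty$.

Deadlines are independent and uniform. In general, $\theta$ is uniform. In the non-interactive case, $\theta=0$, and we compare it only with vectors having a single one. In both cases, $P_j(\infty)\ge1/2$. Write $Q_\theta$ for the transcript law, given the deadlines.

**Little is learned before a deadline.** For a cell $c$ in period $j$ with $\theta_c=0$, let
$$\kappa_c=a^2\sum_i\mathbb E_{Q_\theta}\langle\nu_{T_c},Y^j_{i,T_c}\rangle^2.$$
This is the bound of Lemma 7(c) for flipping $\theta_c$, with transcripts cut at the deadline of $c$. Since $\theta_c=0$, neither $Q_\theta$ nor $Y$ depends on $T_c$.

Fix a user, and let $\delta_s$ be the increment of $Y$ at position $s$ of the segment, restricted to $c$. By Lemma 7(a), increments are orthogonal, and $\delta_s$ is supported on positions $s'\le s$. Write $T-s'+1=(T-s)+(s-s')+1$. Hilbert's inequality gives
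$$\sum_T\mathbb E\langle\nu_T,Y_T\rangle^2=\sum_s\sum_{T\ge s}\mathbb E\langle\nu_T,\delta_s\rangle^2\le\frac{\pi^2}{H^2}\sum_s\mathbb E\|\delta_s\|_2^2\le\frac{\pi^2}{H^2}\,\mathbb E\sum_{x\in c}Y_d(x)^2.$$
There are $\ell$ possible deadlines, and every pulse of $c$ has probability at least $1/(8r\ell)$. By Lemma 7(b),
$$\mathbb E\sum_{c:\,\theta_c=0}\kappa_c\le Jr\kappa,\qquad\text{where}\quad\kappa=\frac{72\pi^2a^2\varepsilon^2n}{JH^2}.\tag{6}$$

Keep the $J'=\min\{J,\lfloor e^{a^2n/100}\rfloor\}$ periods that contribute least to (6). They contain $B=J'r$ cells, and contribute at most $B\kappa$.

**Accuracy gives disjoint events.** Order the pulses of a period by value and then by time. Each $f_t(v)$ counts the samples in an interval of this order. By the DKW inequality, all counts in the kept periods are within $an/4$ of their means, except with probability $2J'e^{-a^2n/32}\le0.01$. So, for all bits and deadlines, all estimates in those periods are within $an/3$ of the mean counts with probability at least $0.89$.

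Order the kept cells by deadline, breaking ties in a fixed way. Say that a cell *deviates from $\theta$* if the estimate for its value at its deadline is more than $an/3$ from the mean count under $\theta$. Let $E_c$ be the event that $c$ is the first cell to deviate. It is determined by the transcript through the deadline of $c$. These events are disjoint, so
$$\sum_cQ_\theta(E_c)\le0.11.\tag{7}$$

Let $\theta'$ be $\theta$ with bit $c$ flipped. The flip leaves the mean counts at all earlier cells unchanged, and moves the one at $c$ by $an$. Hence $Q_{\theta'}(E_c)\ge0.89$. By (2), for transcripts through the deadline of $c$,
$$\mathrm{KL}(Q_{\theta'}\|Q_\theta)\ge0.89\log(1/Q_\theta(E_c))-\log2.\tag{8}$$

**Averaging.** In general, average (8) over the deadlines, a uniform kept cell $c$, and a uniform $\theta$ with $\theta_c=1$. Since $\theta'_c=0$, Lemma 7(c) and (6) bound the average left side by $2\kappa$. By (7), the average of $Q_\theta(E_c)$ is at most $0.22/B$.

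In the non-interactive case, take $\theta=0$ and use the reverse bound in Lemma 7(c). The two averages are at most $\kappa$ and $0.11/B$. In both cases, Jensen's inequality yields
$$\kappa\ge0.4\log(2J'r).$$

If $J'<J$, this implies $\kappa\ge0.004\,a^2n$, so by (6) the number $J$ is at most an absolute constant. Hence always $\kappa=\Omega(\log(2Jr))$.

Finally, $Jr=\Omega(\min\{m\sqrt{dk},k/\alpha\})$ in general, and $Jr=\Omega(m\sqrt{dk})$ in the non-interactive case. Substituting the definition of $\kappa$ proves both claims. ∎

The two cases differ in the direction of the divergence. An interactive server can gather much more evidence when planted mass is present than when it is absent, by following up on early signs. The scouts of Section 3 do exactly this.

### 5.2 The cost of the domain

**Theorem 9.** *Every $\alpha$-accurate $\varepsilon$-LDP protocol has $n=\Omega(k\log m/(\alpha^2\varepsilon^2))$.*

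*Proof.* If $m\le a^{-4}$, then $\log m\le4\log\min\{m,1/\alpha\}$, and Theorem 8 suffices. Otherwise, choose $r=\lfloor1/(4a)\rfloor$ disjoint ranges of at least $\sqrt m$ values each. For every pair $c$ of a period and a range, draw a uniform value $V_c$ from the range. Give the pulse $(V_c,1)$ probability $a$, and put the remaining probability on $\infty$.

Let $Q$ be the transcript law, and let $Q^{-c}$ be the law when the mass of pulse $c$ is moved to $\infty$. Lemma 7(b) and (c) give $\sum_c\mathrm{KL}(Q\|Q^{-c})\le9a\varepsilon^2n$. The average over the $Jr$ pairs is thus at most $72a^2\varepsilon^2n/J$.

Consider the event that $V_c$ has the strictly largest estimate in its range at the first step of its period. Under $Q$, it has probability at least $0.89$, by accuracy and Hoeffding's inequality. The law $Q^{-c}$ does not depend on $V_c$, so under it the average probability is at most $1/\sqrt m$. By (2) and Jensen's inequality,
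$$72a^2\varepsilon^2n/J\ge0.44\log m-\log2.$$
Since $m>10^8$, the claim follows. ∎

Theorems 8 and 9 give the lower bounds in Theorem 1 and complete its proof.

## 6 Discussion and Future Work

Theorem 1 settles the longitudinal problem of [EFM+19] up to constant factors, for Boolean values and for larger domains. The tree is optimal when the server only listens. With feedback, the union bound over all times and values shrinks to one over the roughly $k/\alpha$ occasions on which the population can move noticeably.

The improvement has limits. It concerns factors logarithmic in $d$ and $m$, and it is at most quadratic in the number of users. Our constants are large, each step may take several rounds, and communication grows linearly with $m$. The protocol establishes the optimal sample size, but is not ready for deployment. It would be useful to reach the same bound with communication polylogarithmic in $m$.

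Our accuracy guarantee also assumes that the data do not depend on the server's random choice of windows. We do not know the optimal cost when users' values can react to the transcript. Other open cases are large $\varepsilon$ and the shuffle model. Theorem 2 may help with the latter, since it needs only noisy sums.
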